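# Strong Convergence without Regularization for the Variational Inclusion and Null Point Problems: A Multi-Step Inertial Principle and Its Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that adaptive multi-step inertia can replace regularization as the source of strong convergence. Consider any iteration in a uniformly convex Banach space whose steps do not increase the distance to any point of a nonempty set. After small negative inertial terms are added, it converges in norm, and the distance to each of these points never grows by more than a prescribed factor $M>1$ between any two times. The lags are unbounded, and the number of terms tends to infinity as slowly as desired. In Hilbert spaces, this solves the variational inclusion and null point problem for continuous operators under a Minty condition. The convergence is linear under Lipschitz continuity and an error bound. In infinite dimensions, no deterministic method based on values, gradients and resolvents achieves $M=1$ together with strong convergence, even for smooth convex minimization. For $M$ close to $1$, initial distance $D$ and a prescribed $\delta\le D/6$, the least worst-case number of jumps of size $\delta$ of such a method is $\Theta\big(D^2/((M-1)\delta^2)\big)$, and our rule attains this order.

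**Keywords:** variational inclusion; null point; multi-step inertial iteration; strong convergence; Fejér monotonicity; lower bound

**MSC:** 47H05; 47H09; 47J25; 65K10

## 1. Introduction

Let $H$ be a real Hilbert space, $A:H\to2^H$ a maximally monotone operator with resolvent $J_{\lambda A}$, and $B,G:H\to H$. The variational inclusion and null point problem is:

$$\text{Find } x\in\Omega:=(A+B)^{-1}(0)\cap G^{-1}(0).\tag{1}$$

For the inclusion alone, Tseng's method [2] and the proximal contraction method [3,4] both pass from a point $w$ to a point $x^+$ by

$$\begin{cases}y=J_{\lambda A}(w-\lambda Bw),\\ h=w-y-\lambda(Bw-By),\\ x^+=w-\beta h.\end{cases}\tag{2}$$

The first takes $\beta=1$. The second takes $\beta=\gamma\langle w-y,h\rangle/\|h\|^2$ with $\gamma\in(0,2)$. Both are Fejér monotone: no step increases the distance to any solution. So an iterate that is close to a solution is never followed by one far from it, and error bounds give linear convergence.

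Fejér monotonicity leads only to weak convergence. Counterexamples to norm convergence have been found method by method: for averaged iterations [5], the proximal point algorithm [6], alternating projections [7], and recently for Cesàro means [8] and FISTA [9].

The usual remedies attract the iterates to a fixed reference point. They include Halpern's iteration [10], the Haugazeau-type principle of Bauschke and Combettes [11], regularization [12], and accelerated schemes that converge to the projection of the starting point [13]. He et al. [14] keep the reference point but choose its weights adaptively. In Banach spaces, the classical theorems of this kind assume smoothness of the norm [15,16].

Wang et al. [1] applied (2) to $B+\alpha_n^\omega G$, with a regularizing term $\alpha_nF$, at the multi-step inertial point

$$w_n=x_n+\sum_{i=1}^N\theta_{i,n}(x_{n-i+1}-x_{n-i}).\tag{3}$$

They assume that $B$ is monotone and Lipschitz, $G$ is inverse strongly monotone, $F$ is strongly monotone and Lipschitz, and $\alpha_n$ vanishes slowly. They close by asking for strong convergence under weaker conditions.

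We answer by removing the regularization. We also determine how much of Fejér monotonicity any strongly convergent method has to give up.

- An adaptive multi-step inertial rule makes every Fejér monotone iteration in a uniformly convex Banach space converge in norm. It keeps $\|w_n-z\|\le M\|w_m-z\|$ for all $n\ge m$ and all solutions $z$, with $M$ as close to $1$ as desired (Theorem 1).
- For (1), it suffices that $B$ and $G$ be continuous and that a Minty solution exist (Theorem 2).
- For deterministic gradient and resolvent methods in infinite dimensions, $M=1$ is impossible, even asymptotically. A method that always selects the least-norm solution has no finite $M$ (Theorem 3).
- In the same model, for $M$ near $1$ and $\delta\le D/6$, the optimal number of $\delta$-jumps has order $D^2/((M-1)\delta^2)$ (Theorem 4).

Inertial proximal methods go back to [17]. Negative multi-step coefficients appear in [18], and general combinations of past iterates in [19]. Counting jumps through the loss of norm caused by averaging is familiar in ergodic theory [20]. The lower bounds use the resisting oracle technique [21] and the slow rotation through successive coordinate planes that underlies [5,7].

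Section 2 collects the tools. Section 3 contains the algorithms, their convergence and the lower bounds. Section 4 gives examples.

## 2. Preliminaries

**Definition 1.** *A sequence $\{w_n\}$ is $M$-Fejér with respect to a set $Z$ if*
$$\|w_n-z\|\le M\|w_m-z\|,\qquad\forall n\ge m,\ z\in Z.$$
*Its number of $\delta$-jumps, $\mathcal N_\delta$, is the supremum of all $K$ for which there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_K<j_K$ with $\|w_{i_k}-w_{j_k}\|\ge\delta$ for every $k$.*

A sequence is Cauchy exactly when $\mathcal N_\delta<\infty$ for all $\delta>0$.

For the lower bounds, let $\mathcal F$ be the class of convex functions on $\ell^2\oplus\mathbb R$ that have a $1$-Lipschitz gradient and a minimizer. This is the case $A=0$, $B=\nabla f$, $G=0$ of (1).

**Definition 2.** *A method starts at $x_0=0$. At iteration $n\ge1$ it chooses a point $u_n$ and a number $\lambda_n\ge0$. It receives $(I+\lambda_n\nabla f)^{-1}u_n$, together with the value and gradient of $f$ at that point, and then outputs $x_n$. Queries and outputs are arbitrary deterministic functions of the answers received so far. The method is called*

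(i) *convergent, if $x_n$ converges strongly to a minimizer for every $f\in\mathcal F$;*

(ii) *$M$-Fejér, if $\{x_n\}$ is $M$-Fejér with respect to $\operatorname{argmin}f$ for every $f\in\mathcal F$;*

(iii) *asymptotically Fejér, if it can output with $x_n$ a number $\tau_n\ge0$ such that, for every $f\in\mathcal F$,*
$$\|x_n-z\|\le(1+\tau_m)\|x_m-z\|+\tau_m,\qquad\forall n\ge m,\ z\in\operatorname{argmin}f,$$
*and $\liminf\tau_n=0$ whenever $\{x_n\}$ converges strongly.*

There is no restriction on memory. Several queries per iteration are covered by repeating outputs.

**Lemma 1** ([22]). *Let $X$ be a uniformly convex Banach space and $R>0$. There is a convex, strictly increasing $\chi:[0,\infty)\to[0,\infty)$ with $\chi(0)=0$ such that*
$$\|(1-t)x+ty\|^2\le(1-t)\|x\|^2+t\|y\|^2-t(1-t)\chi(\|x-y\|)$$
*for $\|x\|,\|y\|\le R$ and $t\in[0,1]$. In a Hilbert space one can take $\chi(r)=r^2$.*

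**Lemma 2** ([23], applied to $A+b$). *Let $w,b\in H$ and $y(\lambda)=J_{\lambda A}(w-\lambda b)$. Then $y(\lambda)$ converges strongly as $\lambda\to0^+$, and $\|w-y(\lambda)\|/\lambda$ is nonincreasing in $\lambda$.*

**Lemma 3** ([24]). *Let $g$ be proper, convex and lower semicontinuous on $\ell^2\oplus\mathbb R$, with a minimizer. Its Moreau envelope $f=\min_y\{g(y)+\frac12\|\cdot-y\|^2\}$ belongs to $\mathcal F$ and has the same minimizers. If $d\in\partial g(y)$, then $\nabla f(y+d)=d$ and $f(y+d)=g(y)+\frac12\|d\|^2$.*

In particular, the answer for $f$ to a query $(u,\lambda)$ is determined by $y=\operatorname{prox}_{(1+\lambda)g}u$ and $g(y)$: take $d=(u-y)/(1+\lambda)$.

## 3. Main Results

### 3.1. The inertial principle

Let $X$ be a uniformly convex Banach space and $\emptyset\ne Z\subset X$. A *basic step* is any procedure, possibly depending on $n$ and on the past, that produces from $w_n$ a point $x_{n+1}$ with

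$$\|x_{n+1}-z\|\le\|w_n-z\|,\qquad\forall z\in Z.\tag{4}$$

Each level $j$ of the following rule stores one past iterate and a ball around it that contains the later iterates. The level acts only when a basic step leaves this ball.

---

**Algorithm 1** Multi-step inertial rule

**Initialization:** Choose $w_0\in X$, $\varepsilon\in(0,\frac18]$, numbers $\varepsilon_j>0$ with $\sum_j\varepsilon_j\le\varepsilon$, radii $r_j>0$ with $r_j\to0$, and integers $0=n_1\le n_2\le\cdots$ with $n_j\to\infty$. Level $j$ becomes active at $n=n_j$, with $a_{j,n}=w_n$ and $\rho_{j,n}=r_j$. Let $N_n$ be the number of active levels. Set $n:=0$.

**Step 1.** Compute $x_{n+1}$ from $w_n$ by a basic step.

**Step 2.** For $j\le N_n$, put $d_{j,n}=\|x_{n+1}-a_{j,n}\|$ and
$$\theta_{j,n}=\begin{cases}\varepsilon_j(1-\rho_{j,n}/d_{j,n}),&\text{if }d_{j,n}>\rho_{j,n},\\0,&\text{otherwise.}\end{cases}$$
Compute
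$$w_{n+1}=x_{n+1}-\sum_{j=1}^{N_n}\theta_{j,n}(x_{n+1}-a_{j,n}).$$

**Step 3.** For $j\le N_n$, put $\rho_{j,n}^+=\max\{\rho_{j,n},d_{j,n},\|w_{n+1}-a_{j,n}\|\}$ and
$$(a_{j,n+1},\rho_{j,n+1})=\begin{cases}(a_{j,n},\rho^+_{j,n}),&\text{if }\rho_{j,n}^+<2r_j,\\(w_{n+1},r_j),&\text{otherwise (a renewal).}\end{cases}$$
Set $n=n+1$ and go to **Step 1**.

---

The renewals divide the iterations $n\ge n_j$ into intervals, called the *epochs* of level $j$. An epoch is *complete* if it ends with a renewal. If $n$ lies in an epoch that begins at $m$, then $a_{j,n}=w_m$, and $w_m,\dots,w_n$ lie within distance $\rho_{j,n}<2r_j$ of $w_m$. Writing $\ell_{j,n}=\max\{d_{j,n}-\rho_{j,n},0\}$, we have

$$\theta_{j,n}d_{j,n}=\varepsilon_j\ell_{j,n},\qquad\ell_{j,n}\le\rho^+_{j,n}-\rho_{j,n}.\tag{5}$$

Fix $m\ge0$. At an iteration $n\ge m$, call a level *old* if its current epoch began before $m$, and *young* otherwise. Write $w_{n+1}=\tilde w_{n+1}+\xi_n$, where $\xi_n$ is the sum of the inertial terms of the old levels. Then $\tilde w_{n+1}$ is a convex combination of $x_{n+1},w_m,\dots,w_n$.

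**Lemma 4.** *For all $T\ge m$,*
$$\sum_{n=m}^T\|\xi_n\|\le\varepsilon\max_{m\le n\le T}\|x_{n+1}-w_m\|.$$

**Proof.** The iterations in $[m,T]$ at which level $j$ is old, if any, form an interval that begins at $m$ and lies in one epoch. Let $a$ be the point stored in that epoch. Let $k$ be the last of these iterations with $\ell_{j,k}>0$; if there is none, the level contributes nothing. By (5),
$$\sum_{n=m}^k\ell_{j,n}\le d_{j,k}-\rho_{j,m}\le\|x_{k+1}-a\|-\|w_m-a\|\le\|x_{k+1}-w_m\|.$$
Multiply by $\varepsilon_j$ and sum over $j$. □

**Lemma 5.** *Every epoch $I$ of level $j$ satisfies $\sum_{n\in I}\theta_{j,n}\le2\varepsilon_j$. If $I$ is complete, then $\sum_{n\in I}\ell_{j,n}\ge(1-2\varepsilon)r_j$.*

**Proof.** Over the iterations of $I$ without a renewal, the numbers $\ell_{j,n}$ sum to at most $r_j$, and $\theta_{j,n}\le\varepsilon_j\ell_{j,n}/r_j$. The remaining iteration contributes at most $\varepsilon_j$. This proves the first claim.

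Let $I=[m,T]$ be complete, and use the decomposition associated with this $m$. For $n\in I$, convexity gives $\|\tilde w_{n+1}-w_m\|\le\rho_{j,n}+\ell_{j,n}$. Hence
$$\rho^+_{j,n}\le\rho_{j,n}+\ell_{j,n}+\|\xi_n\|.$$
Summing and using Lemma 4, we get $\rho^+_{j,T}\le r_j+\sum_{n\in I}\ell_{j,n}+\varepsilon\rho^+_{j,T}$. Since $\rho^+_{j,T}\ge2r_j$, the second claim follows. □

**Theorem 1.** *Let $X$ be a uniformly convex Banach space, let (4) hold, and put $M=\frac{1+\varepsilon}{1-\varepsilon}$. The sequences of Algorithm 1 have the following properties.*

(i) $\|w_{n+1}-x_{n+1}\|\le\varepsilon\|x_{n+1}-w_n\|$.

(ii) *$\{w_n\}$ is $M$-Fejér with respect to $Z$.*

(iii) *For $z\in Z$ and $m\ge0$,*
$$\sum_{n\ge m}\big(\|w_n-z\|^2-\|x_{n+1}-z\|^2\big)\le\frac{1+4\varepsilon}{1-4\varepsilon}\|w_m-z\|^2.$$

(iv) *$\{w_n\}$ and $\{x_n\}$ converge strongly to the same point. If $z\in Z$, $\|w_0-z\|\le D$, and $\chi$ is given by Lemma 1 for the radius $D$, then $\{w_n\}$ satisfies*
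$$\mathcal N_\delta\le n_j+\frac{3D^2}{\varepsilon_j\chi(r_j)}\qquad\text{whenever }\delta\ge4r_j.\tag{6}$$

**Proof.** (i) Since $\|w_n-a_{j,n}\|\le\rho_{j,n}$, we have $\ell_{j,n}\le\|x_{n+1}-w_n\|$. Now use (5).

(ii) Fix $m$ and $z\in Z$. Put $R=\|w_m-z\|$ and $R_n=\max_{m\le i\le n}\|w_i-z\|$. By (4) and convexity, $\|\tilde w_{n+1}-z\|\le R_n$, so $R_{n+1}\le R_n+\|\xi_n\|$. Lemma 4 gives
$$R_{T+1}\le R+\varepsilon(R_{T+1}+R),$$
that is, $R_{T+1}\le MR$.

(iii) Let $\varphi=\|\cdot-z\|^2$. For $n\ge m$ define
$$\Delta_n=\varphi(w_n)-\varphi(x_{n+1}),\qquad P_n=\sum_{j\text{ young}}\theta_{j,n}\big(\varphi(a_{j,n})-\varphi(x_{n+1})\big),$$
$$E_n=\varphi(x_{n+1})+P_n-\varphi(\tilde w_{n+1}),\qquad Q_n=\varphi(w_{n+1})-\varphi(\tilde w_{n+1}).$$
Then $\Delta_n\ge0$ by (4), $E_n\ge0$ by convexity, and
$$\varphi(w_{n+1})-\varphi(w_n)=-\Delta_n-E_n+P_n+Q_n.\tag{7}$$
Let $S$, $P$ and $Q$ be the sums of $\Delta_n+E_n$, $|P_n|$ and $|Q_n|$ over $m\le n\le T$. By (7), $S\le R^2+P+Q$.

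Suppose that $n\le T$ lies in an epoch $I$ of level $j$ that begins at or after $m$. By (7),
$$|\varphi(a_{j,n})-\varphi(x_{n+1})|\le\sum_{i\in I,\ i\le T}\big(\Delta_i+E_i+|P_i|+|Q_i|\big).$$
The epochs of one level are disjoint, so Lemma 5 gives $P\le2\varepsilon(S+P+Q)$. Eliminating $P$, we obtain
$$(1-4\varepsilon)S\le(1-2\varepsilon)R^2+Q.\tag{8}$$
By (ii), Lemma 4 and $M\le9/7$,
$$Q\le2MR\sum_n\|\xi_n\|\le2M(1+M)\varepsilon R^2\le6\varepsilon R^2.$$
Together with (8), this proves (iii).

(iv) Take $m=0$. No level is old, so $Q=0$, and all points lie within distance $D$ of $z$. If $\Theta=\sum_j\theta_{j,n}>0$, then
$$w_{n+1}=\sum_j\frac{\theta_{j,n}}{\Theta}\big((1-\Theta)x_{n+1}+\Theta a_{j,n}\big).$$
The quotient $\chi(r)/r$ is nondecreasing, and $d_{j,n}>r_j$ whenever $\theta_{j,n}>0$. Thus Lemma 1 and (5) give
$$E_n\ge(1-\varepsilon)\sum_j\theta_{j,n}\chi(d_{j,n})\ge(1-\varepsilon)\sum_j\varepsilon_j\ell_{j,n}\frac{\chi(r_j)}{r_j}.$$
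Let $K_j$ be the number of renewals of level $j$. By Lemma 5 and (8),
$$\sum_j\varepsilon_jK_j\chi(r_j)\le\frac{D^2}{(1-\varepsilon)(1-4\varepsilon)}\le3D^2.$$
Two iterates in the same epoch of level $j$ are less than $4r_j$ apart. So every $\delta$-jump that begins at or after $n_j$ contains a renewal, and (6) follows.

Since $r_j\to0$, the sequence $\{w_n\}$ is Cauchy. Finally, (i) gives $(1-\varepsilon)\|x_{n+1}-w_n\|\le\|w_{n+1}-w_n\|\to0$. □

**Remark 1.** The number $N_n$ of stored vectors can tend to infinity arbitrarily slowly. The choice $\varepsilon_j=\varepsilon/(j(j+1))$, $r_j=2^{-j}$, $n_j=2^{j-1}-1$ stores $O(\log n)$ vectors. In a Hilbert space it gives $\mathcal N_\delta=O(\varepsilon^{-1}D^2\delta^{-2}\log^2(1/\delta)+\delta^{-1})$ for all $\delta\le1/2$ at once. Each stored point receives total weight at most $2\varepsilon_j$, in contrast to the condition $\sum\alpha_n=\infty$ in [1].

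**Corollary 1.** *Let $C$ be a closed convex subset of a uniformly convex Banach space. Let $T:C\to C$ be continuous, with $\operatorname{Fix}T\ne\emptyset$ and $\|Tx-z\|\le\|x-z\|$ for all $x\in C$ and $z\in\operatorname{Fix}T$. Then Algorithm 1 with $w_0\in C$ and $x_{n+1}=Tw_n$ converges strongly to a fixed point of $T$.*

**Proof.** The iterates stay in $C$ by convexity. By Theorem 1, $w_n$ and $Tw_n$ have the same strong limit. □

This covers every nonexpansive self-mapping of $C$ with a fixed point. It needs neither smoothness of the norm nor a demiclosedness principle.

### 3.2. The variational inclusion and null point problem

We assume the following.

(A1) $A:H\to2^H$ is maximally monotone.

(A2) $B,G:H\to H$ are continuous.

(A3) The following set is nonempty:
$$Z=\{z:\ \langle u+By,y-z\rangle\ge0\ \ \forall(y,u)\in\operatorname{Graph}(A),\quad\langle Gy,y-z\rangle\ge0\ \ \forall y\in H\}.$$

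Minty conditions such as (A3) are standard for variational inequalities [25]. If $B$ and $G$ are monotone, then $\Omega\subset Z$, so (A3) holds whenever (1) has a solution.

Fix $\mu\in(0,1)$ and one of the two choices of $\beta$ in (2). Let $\mathcal S_{A,B}(w)$ be the point $x^+$ of (2), where $\lambda$ is the first of $1,\frac12,\frac14,\dots$ such that
$$\lambda\|Bw-By\|\le\mu\|w-y\|.\tag{9}$$
If $h=0$, which by (9) means $y=w$, put $\mathcal S_{A,B}(w)=w$.

---

**Algorithm 2** Multi-step inertial Tseng or proximal contraction method

Run Algorithm 1 with the basic step
$$v_n=\mathcal S_{A,B}(w_n),\qquad x_{n+1}=\mathcal S_{0,G}(v_n).$$

---

**Lemma 6.** *Under (A1)–(A3), the following hold for $(A,B)$, and likewise for $(0,G)$.*

(i) *The search (9) terminates.*

(ii) *We have $\|x^+-w\|\le2\|w-y\|$. There is $c=c(\mu,\gamma)>0$ with $\|x^+-z\|^2\le\|w-z\|^2-c\|w-y\|^2$ for all $z\in Z$.*

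(iii) *If $w_n\to p$ and the accepted points $y_n$ satisfy $w_n-y_n\to0$, then $0\in Ap+Bp$.*

**Proof.** Write $y(\lambda)=J_{\lambda A}(w-\lambda Bw)$. If $\lambda\le1$ is rejected, Lemma 2 gives
$$\mu\|w-y(1)\|\le\mu\|w-y(\lambda)\|/\lambda<\|Bw-By(\lambda)\|.\tag{10}$$

(i) Suppose that every trial is rejected. The trial points converge by Lemma 2, so the right side of (10) is bounded. Hence $y(\lambda)\to w$, and the right side tends to $0$. Then $y(1)=w$, and $\lambda=1$ would have been accepted.

(ii) Put $d=w-y$. By (9), $\|h-d\|\le\mu\|d\|$. This gives the first bound, and also
$$\frac{\langle d,h\rangle^2}{\|h\|^2}\ge2\langle d,h\rangle-\|h\|^2\ge(1-\mu^2)\|d\|^2.$$
Since $h\in\lambda(A+B)y$, we have $\langle h,w-z\rangle\ge\langle h,d\rangle$. Therefore
$$\|x^+-z\|^2\le\|w-z\|^2-2\beta\langle d,h\rangle+\beta^2\|h\|^2.$$
We can take $c=1-\mu^2$ for Tseng's step and $c=\gamma(2-\gamma)(1-\mu^2)$ for the contraction step.

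(iii) Put $b_n=\|w_n-J_A(w_n-Bw_n)\|$. If $\lambda_n=1$, then $b_n=\|w_n-y_n\|$. Otherwise $2\lambda_n$ was rejected. Its trial point $\hat y_n$ satisfies $\|w_n-\hat y_n\|\le2\|w_n-y_n\|$ by Lemma 2, and $\mu b_n\le\|Bw_n-B\hat y_n\|$ by (10). Continuity at $p$ gives $b_n\to0$, so $p=J_A(p-Bp)$. □

Put $\operatorname{res}(w)=\|w-J_A(w-Bw)\|+\|Gw\|$.

**Theorem 2.** *Under (A1)–(A3), the sequence $\{w_n\}$ of Algorithm 2 is $\frac{1+\varepsilon}{1-\varepsilon}$-Fejér with respect to $Z$ and converges strongly to a point $p\in\Omega$. If $B$ and $G$ are $L$-Lipschitz, there is $C=C(L,\mu,\gamma)$ such that*
$$\sum_{n\ge m}\operatorname{res}(w_n)^2\le C\operatorname{dist}(w_m,Z)^2,\qquad\forall m\ge0.\tag{11}$$
*If, in addition, $\operatorname{dist}(w,Z)\le\kappa\operatorname{res}(w)$ for some $\kappa$ and all $w$ near $p$, then the convergence is R-linear.*

**Proof.** Let $y_n$ and $y_n'$ be the points accepted in the two searches. By Lemma 6(ii),
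$$\|w_n-z\|^2-\|x_{n+1}-z\|^2\ge c\big(\|w_n-y_n\|^2+\|v_n-y_n'\|^2\big),\qquad z\in Z.$$
Thus Theorem 1 applies. It gives the Fejér bound and a strong limit $p$, and it shows that $w_n-y_n\to0$ and $v_n-y'_n\to0$. Hence $v_n\to p$. Lemma 6(iii), used twice, gives $p\in\Omega$.

In the Lipschitz case, every accepted step size is at least $\underline\lambda=\min\{1,\mu/(2L)\}$. By Lemmas 2 and 6(ii),
$$\operatorname{res}(w_n)\le(\underline\lambda^{-1}+2L)\|w_n-y_n\|+\underline\lambda^{-1}\|v_n-y_n'\|.$$
So (11) follows from Theorem 1(iii).

Let $\Sigma_m$ be the left side of (11). The error bound yields $\Sigma_m\le C\kappa^2(\Sigma_m-\Sigma_{m+1})$ for large $m$, so $\Sigma_m$ decays geometrically. Finally, for large $m$,
$$\|w_m-p\|\le(1+M)\operatorname{dist}(w_m,Z)\le(1+M)\kappa\sqrt{\Sigma_m}.\qquad\square$$

### 3.3. Lower bounds for arbitrary methods

The next lemma forces any convergent method to follow a decreasing sequence of convex sets.

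**Lemma 7.** *Fix a convergent method and a nonincreasing sequence $\{\zeta_k\}\subset(0,1]$. Suppose that nonempty closed convex sets $C_0\supset C_1\supset\cdots$ in $\ell^2$ are chosen by a rule in which $C_k$ may depend on $p_0,\dots,p_{k-1}$. Then there are points $p_k\in C_k$, integers $m_0<m_1<\cdots$, a number $\sigma$ with $|\sigma|\le\zeta_0$, and a sequence $\{x_n\}$ such that:*

(i) $\|x_{m_k}-(p_k,\sigma)\|\le\zeta_k$;

(ii) *for each $k$, the run up to time $m_k$ is the run on some function in $\mathcal F$ whose set of minimizers is $C_k\times\{\sigma'\}$, with $|\sigma'-\sigma|\le\zeta_k$;*

(iii) *if $C_\infty=\bigcap_kC_k\ne\emptyset$, then $\{x_n\}$ is the run on a function in $\mathcal F$ whose set of minimizers is $C_\infty\times\{\sigma\}$.*

*If the method is asymptotically Fejér, we may require $\tau_{m_k}\le\zeta_k$. If it always converges to the least-norm minimizer, we may require $p_k=P_{C_k}0$.*

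**Proof.** The construction proceeds in phases $k=0,1,\dots$. Start with $g_0=0$ and $c_0=\sigma_0=0$. At an iteration $n$ of phase $k$, after seeing the query $(u_n,\lambda_n)$, put
$$Y_n=C_k\times\{\sigma_n\},\qquad g_n=\max\{g_{n-1},\,c_n+\eta_n\operatorname{dist}(\cdot,Y_n)^2\},\qquad y_n=\operatorname{prox}_{(1+\lambda_n)g_n}u_n.$$
Answer the query for the Moreau envelope of $g_n$. We maintain the conditions
$$\min g_n=c_n,\quad\operatorname{argmin}g_n=Y_n,\quad g_n(y_i)=g_i(y_i)>c_n,\quad c_n<c_i+\eta_i/i\quad(1\le i\le n).\tag{12}$$
The parameters are chosen in the following order.

1. Take $c_n>c_{n-1}$ so close to $c_{n-1}$ that $c_n<g_i(y_i)$ and $c_n<c_i+\eta_i/i$ for all $1\le i<n$.
2. For $v\in C_k$, the value $g_{n-1}(v,t)$ is independent of $v$, continuous in $t$, and equal to $c_{n-1}$ at $t=\sigma_{n-1}$. So we can take $|\sigma_n-\sigma_{n-1}|\le2^{-n}\zeta_0$ with $g_{n-1}<c_n$ on $Y_n$ and $u_n\notin Y_n$.
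3. Take $\eta_n>0$ so small that $g_n(y_i)=g_{n-1}(y_i)$ for $i<n$.

Near each point of $Y_n$, the second term of the maximum is the larger one. Hence $\partial g_n=\{0\}$ on $Y_n$. Since $u_n\notin Y_n$, it follows that $y_n\notin Y_n$, and (12) holds.

End phase $k$, and set $m_k=n$, as soon as $2^{-n}\zeta_0\le\zeta_k/2$ and
$$\|x_n-(p_k,\sigma_n)\|\le\zeta_k/2\quad\text{for some }p_k\in C_k.$$
Include the optional requirements of the lemma in this stopping condition.

Let $\sigma=\lim\sigma_n$, $c=\lim c_n$ and $g=\sup g_n$. Let $C'$ be the intersection of the sets used, and suppose that it is nonempty. We have $g\ge c$. If $g(x)\le c$, then $\operatorname{dist}(x,Y_i)^2\le1/i$ for all $i$, so $x\in C'\times\{\sigma\}$. Conversely, for $v\in C'$ and $i\le n$ we have $g_i(v,\sigma_n)\le c_n$, which gives $g(v,\sigma)\le c$. Thus $\operatorname{argmin}g=C'\times\{\sigma\}$.

Since $g\ge g_n$ with equality at $y_n$, we also have $y_n=\operatorname{prox}_{(1+\lambda_n)g}u_n$. By Lemma 3, all answers are correct for the Moreau envelope of $g$.

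If phase $k$ never ended, then $C'=C_k$. The method would converge to a point of $C_k\times\{\sigma\}$, and the stopping condition would be met. So every phase ends, and (i) and (iii) follow. The same consistency argument for $g_{m_k}$ gives (ii). □

Let $k\le l$ and $z\in C_l$. Apply Definition 2 to the function supplied by Lemma 7(ii) for the index $l$. For an $M$-Fejér method, we obtain
$$\|p_l-z\|\le M\|p_k-z\|+(2M+1)\zeta_k.\tag{13}$$
For an asymptotically Fejér method, we obtain
$$\|p_l-z\|\le(1+\zeta_k)\|p_k-z\|+6\zeta_k.\tag{14}$$

**Theorem 3.** *For methods in the sense of Definition 2:*

(i) *No convergent method is asymptotically Fejér. In particular, none is $1$-Fejér.*

(ii) *A method that always converges strongly to the least-norm minimizer is not $M$-Fejér for any $M<\infty$.*

**Proof.** (i) For $i\ge1$ and $\phi\in[0,\pi/2]$, consider the cone
$$\Gamma(i,\phi)=\{v\in\ell^2:\ v\ge0,\ v_1=\dots=v_{i-1}=0,\ v_i\sin\phi\le v_{i+1}\cos\phi\}.$$
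These cones decrease in $\phi$, and $\Gamma(i,\pi/2)=\Gamma(i+1,0)$. Divide the $i$th interval of angles into $10\cdot2^i$ equal parts. This gives cones $\Gamma_0=\Gamma(1,0)\supset\Gamma_1\supset\cdots$ with intersection $\{0\}$. Their angle increments $h_k$ satisfy $\sum h_k^2=\pi^2/40<1/4$.

Any $v\in\Gamma_k$ is carried into $\Gamma_{k+1}$ by a plane rotation through at most $h_k$. Hence $q=P_{\Gamma_{k+1}}v$ satisfies $\|q\|\ge\|v\|\cos h_k$. Since $v-q\perp q$, we also have $\|v-2q\|=\|v\|$.

Suppose that a convergent, asymptotically Fejér method exists. Use Lemma 7 with $\zeta_k=2^{-k}/56$, $C_0=\ell^2$, and $C_k=a+\Gamma_k$ for $k\ge1$, where $a=p_0-e_1$. Put $b_k=\|p_k-a\|$, so that $b_0=1$. Taking $v=p_k-a$ and $z=a+2q$ in (14), we find
$$b_{k+1}\ge2\|q\|-(1+\zeta_k)b_k-6\zeta_k\ge(1-h_k^2-\zeta_k)b_k-6\zeta_k.$$
Therefore $\min\{1,b_{k+1}\}\ge\min\{1,b_k\}-h_k^2-7\zeta_k$, and $b_k\ge1/2$ for all $k$. But the function in Lemma 7(iii) has the unique minimizer $(a,\sigma)$. This contradicts convergence.

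(ii) Take $\zeta_k\equiv\zeta$, $C_0=\{v_1\ge1\}$, and $C_k=C_0\cap\{v_1+tv_2\ge1+t^2\}$ for $k\ge1$, where $t>0$. Then $p_0=e_1$ and $p_1=e_1+te_2$. With $z=(1+t^2)e_1$, inequality (13) gives $t\le Mt^2+(2M+1)\zeta$. This is false for $t=1/(2M)$ and small $\zeta$. □

The sharp quantitative bound needs a finer construction. When a half-space is cut off, the method comes closer to the remaining solutions, and it may use this gain to move sideways. We prevent this by transferring the gain into an unused coordinate, and we do so recursively.

Fix $\eta\in(0,1/100]$ and $s_*>0$, and suppose that the positions $p_k\in C_k$ obey
$$\|p_l-z\|\le(1+\eta)\max\{\|p_k-z\|,s_*\},\qquad k\le l,\ z\in C_l.\tag{15}$$
All sets below are finite intersections of half-spaces. A unit vector is *fresh* if it is orthogonal to all positions, normals and fresh vectors introduced so far. The current set is invariant under translation along a fresh vector. Choose an integer $I$ with $h:=\pi/(2I)\le\eta/100$, and put $\phi_i=ih$.

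Let $t$ be an affine function with unit gradient $\nu$, and let $W=\{t\ge0\}$. We define a *cut by $W$* recursively.

- A cut of order $0$ replaces the current set by its intersection with $W$.
- A cut of order $j+1$ chooses a fresh vector $e$. For $i=0,\dots,I$, it then performs a cut of order $j$ by $W_i=\{t_i\ge0\}$, where $t_i=t\sin\phi_i+\langle e,\cdot\rangle\cos\phi_i$.

For order $0$, put $e=0$. Since $\bigcap_iW_i=W\cap\{\langle e,\cdot\rangle\ge0\}$, induction shows that a cut of any order changes the current set $C$ into
$$C\cap W\cap\{v:\ \langle e',v\rangle\ge0\text{ for all fresh }e'\text{ chosen during the cut}\}.\tag{16}$$
Let $p$ be the position before the cut, and let $q=P_Wp$. If $q\in C$, then $q$ belongs to (16). By (15), every position $p'$ reached during the cut then satisfies
$$\|p'-q\|\le2\max\{\|p-q\|,s_*\},\qquad\|p'-p\|\le3\max\{\|p-q\|,s_*\}.\tag{17}$$

**Lemma 8.** *Assume (15). Let a cut of order $j$ by $W$ start from a set $C$ and a position $p$ with $s:=-t(p)\ge h^{-2j}s_*$. Suppose that:*

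(R) *if $v\in C$, $v'-v\in\mathbb R\nu$, both $v$ and $v'$ lie within distance $4s$ of $p$, and $\min\{t(v),-(1-\eta)s\}\le t(v')\le\eta s$, then $v'\in C$.*

*Put $\varrho(v)=(t(v)^2+\langle e,v\rangle^2)^{1/2}$ and $\kappa_j=2^{-j}+28\eta$. Then the final position $p'$ satisfies $\varrho(p')\ge(1-\kappa_j)s$.*

**Proof.** The case $j=0$ is trivial. Assume the result for $j$, and consider a cut of order $j+1$. Let $C^i$ and $p^i$ be the set and position after the inner cut by $W_i$, with $C^{-1}=C$ and $p^{-1}=p$. By (R), $P_Wp\in C$. Hence (17) gives
$$\|p^i-p\|\le3s,\qquad\varrho(p^i)\le2s.$$

In the polar coordinates $(-t,\langle e,\cdot\rangle)=\varrho(\cos\psi,\sin\psi)$, we have $t_i=\varrho\sin(\psi-\phi_i)$. By (16), $C^i$ is the part of $C$ in the sector $\phi_i\le\psi\le\pi$, subject to side constraints from the inner fresh vectors. Translations in $\operatorname{span}\{\nu,e\}$ do not affect the side constraints. Let $\nu_i$ be the gradient of $t_i$, and let $\nu_i^\perp=-\cos\phi_i\,\nu+\sin\phi_i\,e$ be the radial unit vector at angle $\phi_i$.

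Fix $i$, and put $q'=P_{W_i}p^{i-1}$ and $s'=\|p^{i-1}-q'\|$. If $s'>0$, then $i\ge1$ and the angle of $p^{i-1}$ lies in $[\phi_{i-1},\phi_i)$. In that case $t(p^{i-1})<0$ and $s'\le h\varrho(p^{i-1})\le2hs$.

*Step 1: admissible translations.* Let $s'>0$, $v\in C$ and $v'-v\in\operatorname{span}\{\nu,e\}$, with $v$ and $v'$ within distance $5s'$ of $p^{i-1}$. We claim that
$$v'\in C\quad\text{if}\quad t(v')\ge t(v)\ \text{ or }\ \varrho(p^{i-1})\le(1-2\eta)s.\tag{18}$$
Indeed, $\tilde v=v+\langle e,v'-v\rangle e$ lies in $C$. Both $\tilde v$ and $v'$ lie within distance $3s+15s'\le4s$ of $p$, and $t(v')\le5s'\le\eta s$. In the second case of (18), we also have $t(v')\ge-(1-2\eta)s-5s'\ge-(1-\eta)s$. So (R) applies to $\tilde v$ and $v'$.

In particular, $q'\in C^{i-1}$; this is trivial if $s'=0$. Since $s_*\le h^2s$, inequality (17) for the inner cut gives
$$\varrho(p^i)\ge\varrho(p^{i-1})-3\max\{s',h^2s\}\ge\varrho(p^{i-1})-6hs.\tag{19}$$

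*Step 2: the inner cut satisfies* (R). Suppose that $\varrho(p^{i-1})\le(1-2\eta)s$ and $s'\ge h^2s$. Take $v\in C^{i-1}$ and $v'=v+\tau\nu_i$ as in (R) for the inner cut. By (18), $v'\in C$. It remains to check that $v'$ lies in the sector $\phi_{i-1}\le\psi\le\pi$.

This is clear for $\tau\ge0$. For $\tau<0$, we have $t_i(v')\ge-(1-\eta)s'$, so $\langle\nu_i,v'-p^{i-1}\rangle\ge\eta s'$. Since $\|\nu_i-\nu_{i-1}\|\le h$,
$$t_{i-1}(v')\ge\langle\nu_{i-1},v'-p^{i-1}\rangle\ge\eta s'-4hs'\ge0.$$
The coordinate $\varrho\cos(\psi-\phi_{i-1})$ of $v'$ is at least $(\cos h-4h)\varrho(p^{i-1})>0$. Thus $v'$ lies in the sector.

*Step 3: the radial loss.* Keep the assumptions of Step 2. By induction, $p^i-q'$ has a component orthogonal to $\nu_i^\perp$ of squared norm at least $(1-2\kappa_j)s'^2$. The point $z=q'+4s'\nu_i^\perp$ belongs to $C^i$ by (16) and (18), and $\|p^{i-1}-z\|^2=17s'^2$. With $y=\langle\nu_i^\perp,q'-p^i\rangle$, inequality (15) yields
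$$(4s'+y)^2+(1-2\kappa_j)s'^2\le17(1+3\eta)s'^2.$$
Hence $y\le(7\eta+\kappa_j/4)s'$. Now $s'\le hs$ and $\varrho(p^i)\ge\varrho(q')-y\ge\varrho(p^{i-1})\cos h-y$. Therefore
$$\varrho(p^i)\ge\varrho(p^{i-1})-(7\eta+\kappa_j/4+3h)hs.\tag{20}$$
By (19), this also holds when $s'<h^2s$. So (20) holds whenever $\varrho(p^{i-1})\le(1-2\eta)s$.

*Step 4: summation.* Since $\varrho(p^{-1})=s$, there is a last index with $\varrho(p^i)>(1-2\eta)s$. If it is $I$, we are done. Otherwise, use (19) once and (20) at most $I$ times:
$$\varrho(p^I)\ge\Big(1-2\eta-6h-\frac\pi2\big(7\eta+\kappa_j/4+3h\big)\Big)s\ge(1-14\eta-\kappa_j/2)s=(1-\kappa_{j+1})s.\qquad\square$$

Let $\mathcal N^*(M,D,\delta)$ be the infimum, over convergent $M$-Fejér methods, of the supremum of $\mathcal N_\delta$ over all $f\in\mathcal F$ that have a minimizer of norm at most $D$.

**Theorem 4.** *For $1<M\le1+\frac1{200}$ and $0<\delta\le D/6$,*
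$$\frac1{18000}\cdot\frac{D^2}{(M-1)\delta^2}\le\mathcal N^*(M,D,\delta)\le288\cdot\frac{D^2}{(M-1)\delta^2}.$$

**Proof.** For the upper bound, output the sequence $\{w_n\}$ of Corollary 1 with $Tx=x-\nabla f(x)$. Take $\varepsilon=\frac{M-1}{M+1}$, $\varepsilon_1=\varepsilon/2$ and $r_1=\delta/4$, and apply (6) with $j=1$.

For the lower bound, let $\eta=2(M-1)$. Choose $j$ with $2^{-j}\le\eta$, and put $s_*=h^{2j}\delta$. Use Lemma 7 with $C_0=\ell^2$ and a constant $\zeta_k=\zeta\le\delta/4$, so small that (13) implies (15).

We describe one round. Choose a fresh $e$, put $\beta=\langle e,\cdot\rangle+5\delta$, and intersect the current set with $\{\beta\ge0\}$. The old position lies in the new set. So, by (15), the new position $p$ has $\beta(p)\ge4\delta$.

The current set is now the intersection of $\{\beta\ge0\}$ with a set invariant along $\nabla\beta$. Put
$$s=\beta(p)/(1+\eta),\qquad t=\eta s-\beta.$$
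Then $t(p)=-s$. Condition (R) holds, because $t\le\eta s$ means $\beta\ge0$. Perform a cut of order $j$ by $\{t\ge0\}$, and let $e^+$ be its first fresh vector. The final position $p'$ satisfies $0\le t(p')\le\eta s$ and $\langle e^+,p'\rangle\ge0$. As long as $s\ge\delta$, Lemma 8 applies, and we obtain
$$\|p'-p\|\ge s,\qquad\langle e^+,p'\rangle\ge(1-30\eta)s\ge(1-31\eta)\beta(p).$$
By (16), the new set has the same form as before, with $\beta$ replaced by $\langle e^+,\cdot\rangle$. So the operation can be repeated.

Let the round consist of $K=\lfloor1/(62\eta)\rfloor$ such cuts. Since $(1-31\eta)^K\ge1/2$, each has $s\ge3\delta/2$. By Lemma 7(i), each produces a $\delta$-jump of the outputs.

Perform $L=\lfloor D^2/(36\delta^2)\rfloor$ rounds, and then keep the set fixed. Let $e^{(1)},\dots,e^{(L)}$ be the vectors chosen at the starts of the rounds. By (16), every set contains $-5\delta\sum_le^{(l)}$. Thus Lemma 7(iii) gives an $f\in\mathcal F$ with a minimizer of norm at most $5\delta\sqrt L+\zeta\le D$. For this function,
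$$\mathcal N_\delta\ge KL\ge\frac1{248(M-1)}\cdot\frac{D^2}{72\delta^2}.\qquad\square$$

## 4. Examples

The following examples are computed exactly.

**Example 1.** *Regularization can miss the solution when $G$ is only monotone.* Let $H=\mathbb R^2$, and let $A$ be the normal cone of $\mathbb R\times\{0\}$. Put $B=0$, $G(u,v)=(-v,u)$ and $Fx=x-(1,0)$. Then $\Omega=\{0\}$. The regularized inclusion $0\in(A+B+\alpha^\omega G+\alpha F)x$ used in [1] has the solution $(1,0)$ for every $\alpha>0$. Since $\|Gx\|=\|x\|$, Algorithm 2 converges R-linearly to $0$.

**Example 2.** *Summable multi-step inertia is not enough.* Apply (2) to $f\in\mathcal F$ with a fixed $\lambda\in(0,1)$ at the points (3). Suppose that an on-line rule enforces $\|w_n-x_n\|\le\epsilon_n$ for a prescribed summable sequence. This method is asymptotically Fejér with $\tau_m=\sum_{n\ge m}\epsilon_n$. By Theorem 3, it fails to converge strongly to a minimizer for some $f$, whatever $N$ is and however the coefficients are computed.

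**Example 3.** *Classical inertia is not enough.* Let $x_{n+1}=J_{\lambda\nabla f}(x_n+\theta(x_n-x_{n-1}))$ with $0\le\theta\le1/3$ and $x_{-1}=x_0$. For each minimizer $z$, the energy
$$\|x_n-z\|^2-\theta\|x_{n-1}-z\|^2+2\theta\|x_n-x_{n-1}\|^2$$
is nonincreasing [17]. At time $m$ it is at most $(1-\theta)(\|x_m-z\|+\tau_m)^2$, where $\tau_m=\|x_m-x_{m-1}\|$. By induction, $\|x_n-z\|\le\|x_m-z\|+\tau_m$ for $n\ge m$. So Theorem 3 applies again.

## 5. Conclusions

Adaptive multi-step inertia with unbounded lags gives strong convergence for (1) under continuity and a Minty condition, with no regularization. The same rule works for every Fejér monotone iteration in a uniformly convex Banach space. Its loss of Fejér monotonicity can be made arbitrarily small. For deterministic gradient and resolvent methods in infinite dimensions, some loss is unavoidable, and Theorem 4 determines the resulting trade-off up to absolute constants.

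Unlike the algorithms of [1], ours do not select a prescribed solution. Theorem 3(ii) shows that least-norm selection is incompatible with any Fejér constant. We do not know whether an $M$-Fejér, strongly convergent method can work with a bounded number of stored vectors.
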